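# On the Perpetual Rotation of Rigid Formations Under Distributed Truncated Newton's Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed truncated Newton's method of Li and Egerstedt performs $K$ communication updates before each execution update, and carries its estimate of the Newton step from one execution to the next. We ask whether a formation controlled in this way ever stops moving. We consider the standard quartic potential and an infinitesimally rigid, full-dimensional target in dimension $d\ge2$. The planar equilateral triangle stops. For every other target, every $K$, and all but at most one step size below the reciprocal of the largest Hessian eigenvalue, almost every initial state near the target leads to perpetual rotation. After $n_c$ communication updates and $n_e$ execution updates, the objective is asymptotically of order $n_c^{-2}$ and the distance travelled is of order $n_e/\sqrt{n_c}$, with constants independent of $K$. In the plane we determine the exact asymptotics of the objective and of the heading. A forgetting factor restores local linear convergence, and can make a finite $K$ optimal.**

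## I. Introduction

A team of mobile agents can decrease an objective function by moving, or by exchanging messages that improve its next move. Li and Egerstedt [6] compare the two options through a distributed truncated Newton's method with $K$ communication updates per execution update. For the consensus problem, they obtain a linear rate that improves with $K$ and, for $K\ge3$, beats gradient descent when execution is sufficiently expensive. For formation control, they report a similar ranking in finite-horizon simulations.

Formation control differs from consensus in that its minimizers form a curved set, since a formation can be rotated. This matters because the algorithm is warm-started. The retained estimate of the Newton step acts as a momentum that is damped only through the Hessian, and at the target the Hessian vanishes along rotations. It is therefore natural to ask whether the agents come to rest. We show that they typically do not. The initial change of shape produces a torque, and the resulting rotation is braked only by the small centrifugal deformation that it causes.

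Earlier results suggest the opposite answer. Infinitesimally rigid formations are locally stabilized by the gradient law [5], and exponentially so by second-order laws with velocity damping [13]. Trust-region methods whose inner solver starts from zero converge superlinearly near nondegenerate manifolds of minimizers [10]. Bounded trajectories of inertial systems with Hessian-driven damping converge for analytic objectives when viscous damping is also present [1].

The closest phenomenon we know of is due to Mou et al. [8], who showed that mismatched target distances make a formation rotate at constant speed; see also [12]. The rotation studied here requires no mismatch, noise or delay. Inertial trajectories of infinite length [11] or without a limit [14] have recently been constructed for Nesterov's flow, using objectives designed for that purpose. Here both properties hold for a standard objective and almost every nearby initial state.

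We make three contributions. First, we show that a trajectory approaching the target either stops exponentially fast or rotates forever, and we find its rate in the second case. Second, we show that the second case is generic, apart from an explicit family of planar targets and at most one step size. Third, we remove the rotation and revisit the trade-off between communication and execution.

## II. Background and Problem Statement

Consider $N$ agents with positions $x_i\in\mathbb R^d$, $d\ge2$, on a fixed, connected, undirected graph $\mathcal G=(V,E)$. The target is a configuration $p=(p_1,\dots,p_N)$ with $\sum_ip_i=0$ and edge lengths $d_{ij}=\|p_i-p_j\|>0$. The objective is

$$J(x)=\sum_{\{i,j\}\in E}\mathscr E_{ij}(\|x_i-x_j\|^2),\tag{1}$$

where each $\mathscr E_{ij}$ is real analytic on $\mathbb R$ and satisfies

$$\mathscr E_{ij}(d_{ij}^2)=\mathscr E_{ij}'(d_{ij}^2)=0,\qquad w_{ij}:=4\mathscr E_{ij}''(d_{ij}^2)>0.$$

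We put $w_{ij}=0$ for non-edges. The *quartic potential*, used in [6] up to normalization, is $\mathscr E_{ij}(s)=\frac14(s-d_{ij}^2)^2$. It has $w_{ij}=2$ on every edge.

Write $g=\nabla J$, $H=\nabla^2J$ and $H_*=H(p)$. Then

$$\langle v,H_*v\rangle=\sum_{\{i,j\}\in E}w_{ij}\langle p_i-p_j,v_i-v_j\rangle^2.\tag{2}$$

The algorithms below preserve the centroid, so we work in $X=\{x:\sum_ix_i=0\}$. A $d\times d$ matrix acts on a configuration agent by agent. Let

$$\mathcal M=\{Rp:R\in SO(d)\},\qquad \mathcal T=\{Yp:Y^\top=-Y\}.$$

Let $\mathcal S$ be the orthogonal complement of $\mathcal T$ in $X$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Note that $p\in\mathcal S$.

**Standing assumptions.** The points $p_i$ span $\mathbb R^d$. The target is infinitesimally rigid, i.e., the kernel of $H_*$ in $X$ is $\mathcal T$. The step size satisfies $0<\eta<1/\lambda_{\max}(H_*)$.

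Algorithm 1 of [6] sets $y=0$ once and then repeats

$$K\text{ times: }\ y\leftarrow y-\eta\big(H(x)y-g(x)\big);\qquad\text{then: }\ x\leftarrow x-y.\tag{3}$$

From now on, $x_t$ denotes the ensemble state after $t$ executions, and $u_t=x_t-x_{t-1}$, with $x_{-1}=x_0$. At time $t$ the team has made $n_c=Kt$ communication updates and $n_e=t$ execution updates. As in [6], their cost is $c_cn_c+c_en_e$, with $c_c,c_e>0$.

The *basin* $\mathcal B$ is the set of $x_0\in X$ for which $\operatorname{dist}(x_t,\mathcal M)\to0$ and $u_t\to0$. A trajectory *comes to rest* if it converges exponentially fast to a point of $\mathcal M$. Our problem is to decide which trajectories in the basin come to rest, and to describe the others.

## III. The Truncated Newton's Method as a Mechanical System

Let $g_t=g(x_t)$, $H_t=H(x_t)$ and $P(h)=\eta\sum_{k=0}^{K-1}(1-\eta h)^k$. Unrolling the inner loop of (3) gives

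$$u_{t+1}=u_t-P(H_t)(H_tu_t+g_t).\tag{4}$$

Define the acceleration $a_t=u_{t+1}-u_t$ and the velocity $v_t=\frac12(u_{t+1}+u_t)$. Near $\mathcal M$ the matrix $P(H_t)$ is invertible, and (4) is equivalent to

$$\psi(H_t)a_t+H_tv_t+g_t=0,\tag{5}$$

where

$$\psi(h)=\frac1{P(h)}-\frac h2=\frac h2\cdot\frac{1+(1-\eta h)^K}{1-(1-\eta h)^K}.$$

Write $\psi(h)=\psi_0+h\chi(h)$, where $\psi_0=1/(K\eta)$ and $\chi$ is analytic for $h<1/\eta$. Put $\Psi=\psi(H_*)$. For every $K$,

$$h/2\le\psi(h)\le1/\eta\qquad(0<h<1/\eta).\tag{6}$$

Differentiating $J(Rx)=J(x)$ and $g(Rx)=Rg(x)$ shows that, for every skew-symmetric $Y$,

$$\langle g(x),Yx\rangle=0,\qquad H(x)Yx=Yg(x).\tag{7}$$

The angular momentum $\ell_t=\langle u_t,Yx_t\rangle$ satisfies $\ell_{t+1}-\ell_t=\langle a_t,Yx_t\rangle$. Pairing (5) with $Yx_t$ and using (7) gives the torque identity

$$\ell_{t+1}-\ell_t=\langle a_t,Yx_t\rangle=-K\eta\,\big\langle Yg_t,\ v_t+\chi(H_t)a_t\big\rangle.\tag{8}$$

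We next separate shape from orientation. Since the $p_i$ span $\mathbb R^d$, a configuration near $\mathcal M$ can be written uniquely and analytically as $R(p+e)$, with $R\in SO(d)$ and small $e\in\mathcal S$. When $x_{t-1}$ and $x_t$ are close to $\mathcal M$ and to each other, write

$$x_t=R_t(p+e_t),\qquad R_t=R_{t-1}\exp(\Xi_t),\qquad z_t=(\Xi_t,e_{t-1},e_t),$$

where $\Xi_t$ is a small skew-symmetric matrix. By rotation invariance, (4) induces an analytic map $z_{t+1}=F(z_t)$ with $F(0)=0$. Its linearization is

$$\Xi_{t+1}=\Xi_t,\qquad e_{t+1}=M(2e_t-e_{t-1}),\qquad M=(I-\eta H_*)^K.\tag{9}$$

As in the consensus analysis of [6], an eigenvalue $\mu\in(0,1)$ of $M$ on $\mathcal S$ contributes the eigenvalues $\mu\pm i\sqrt{\mu-\mu^2}$, of modulus $\sqrt\mu<1$. Two standard results therefore apply.

**(F1) Center manifold** [3, Sec. 2.8]. The map $F$ has a locally invariant $C^2$ manifold $W^c=\{(e^-,e)=\phi(\Xi)\}$, with $\phi(0)=0$ and $D\phi(0)=0$. If the origin is asymptotically stable within $W^c$, then it is asymptotically stable for $F$. In that case there is $\rho<1$ such that every orbit starting near the origin is within $O(\rho^t)$ of an orbit in $W^c$.

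**(F2) Strong stable manifold** [4], analytic by [2]. Let $\rho<1$ exceed the moduli of the stable eigenvalues. There are an analytic manifold $W^s=\{\Xi=s(e^-,e)\}$, a neighborhood of the origin and a constant $C$ with the following property. An orbit that stays in the neighborhood is $O(\rho^t)$ if and only if $z_0\in W^s$, and in that case $\|z_t\|\le C\rho^t\|z_0\|$.

## IV. Convergence Rate of the Truncated Newton's Method

We first compute how quickly a rotating formation loses speed. For skew-symmetric $\Xi$, define the centripetal acceleration $b(\Xi)=\Pi\,\Xi^2p$. We have $\langle b(\Xi),p\rangle=-\|\Xi p\|^2$, and $\Xi\mapsto\Xi p$ is injective. Hence

$$\|\Xi p\|^2/\|p\|\le\|b(\Xi)\|\le C_p\|\Xi p\|^2,\tag{10}$$

with $C_p$ depending only on $p$. Below, $H_*^\dagger$ denotes the pseudoinverse.

**Lemma IV.1.** *Let $z_t\in W^c$, let $\varepsilon=\|\Xi_tp\|$ be small, and put $b=b(\Xi_t)$. Then $\|u_t\|=\varepsilon+O(\varepsilon^2)$, $a_t=O(\varepsilon^2)$, and*

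$$\|u_{t+1}\|^2-\|u_t\|^2=-2K\eta\langle b,\Psi b\rangle+O(\varepsilon^5),\tag{11}$$

$$J(x_t)=\tfrac12\langle\Psi b,H_*^\dagger\Psi b\rangle+O(\varepsilon^5).\tag{12}$$

*Proof.* By (9) and (F1), the quantities $e_{t-1}$, $e_t$ and $D=\Xi_{t+1}-\Xi_t$ are $O(\varepsilon^2)$. Consequently,

$$(e_t-e_{t-1},\,e_{t+1}-e_t)=\phi(\Xi_{t+1})-\phi(\Xi_t)=O(\varepsilon^3).$$

Rotate the frame so that $R_t=I$, and drop the index $t$ from $x,g,H,a,v$. Then $x=p+O(\varepsilon^2)$, $g=O(\varepsilon^2)$, and

$$x_{t-1}=\exp(-\Xi_t)x+O(\varepsilon^3),\qquad x_{t+1}=\exp(\Xi_{t+1})x+O(\varepsilon^3).$$

This gives the estimate of $\|u_t\|$. With $Z=\frac12(\Xi_t+\Xi_{t+1})$, it also gives

$$v=Zx+O(\varepsilon^3),\qquad a=Dx+Z^2x+O(\varepsilon^3).\tag{13}$$

By (8), $\langle a,Yx\rangle=O(\varepsilon^3)$ for each fixed skew-symmetric $Y$. Thus $a=\Pi a+O(\varepsilon^3)$. By (7), $Hv=Zg+O(\varepsilon^3)=O(\varepsilon^3)$. Equations (13) and (5) now yield

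$$a=b+O(\varepsilon^3),\qquad g=-\Psi b+O(\varepsilon^3).\tag{14}$$

Since $g=H_*e_t+O(\varepsilon^4)$ and $J(x)=\frac12\langle e_t,H_*e_t\rangle+O(\varepsilon^6)$, we obtain (12).

Pairing (5) with $v$ gives

$$\psi_0\langle a,v\rangle+\langle\chi(H)a,Hv\rangle+\langle Hv,v\rangle+\langle g,v\rangle=0.$$

The second term is $O(\varepsilon^5)$. So is the fourth, because $\langle g,Zx\rangle=0$. For the third, (7), (13) and (14) give

$$\langle Hv,v\rangle=\langle Zg,Zx\rangle+O(\varepsilon^6)=-\langle g,a\rangle+O(\varepsilon^5)=\langle b,\Psi b\rangle+O(\varepsilon^5),$$

where we used $\langle g,Dx\rangle=0$. Since $2\langle a,v\rangle=\|u_{t+1}\|^2-\|u_t\|^2$, this proves (11). □

We write $f_t\asymp f'_t$ if all limit points of $f_t/f'_t$ as $t\to\infty$ lie in $[1/C,C]$, where $C$ depends only on $J$, $p$ and $\eta$. In particular, $C$ does not depend on $K$ or $x_0$.

**Theorem IV.2.** *Under the standing assumptions, $\mathcal B$ is an open neighborhood of $\mathcal M$. A trajectory starting in $\mathcal B$ either comes to rest or **spins**, meaning that it has no limit and*

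$$J(x_t)\asymp\frac1{n_c^2},\qquad\|u_t\|\asymp\frac1{\sqrt{n_c}},\qquad\sum_{s\le t}\|u_s\|\asymp\frac{n_e}{\sqrt{n_c}}.\tag{15}$$

*If $d=2$, let $\theta_t$ be the accumulated angle of $R_t$, and let $\alpha=K\eta\langle p,\Psi p\rangle/\|p\|^2$. Every spinning trajectory then satisfies*

$$|\theta_t|\sim\sqrt{\frac{2t}{\alpha}},\qquad
\lim_{t\to\infty}n_c^2J(x_t)=\frac{\|p\|^4\langle\Psi p,H_*^\dagger\Psi p\rangle}{8\eta^2\langle p,\Psi p\rangle^2}\ \ge\ \frac{\|p\|^4}{8\eta^2\langle p,H_*p\rangle}.\tag{16}$$

*Proof.* By (6), (10) and (11), $\|u_t\|^2$ is a strict Lyapunov function on $W^c$ near the origin. By (F1), the origin is asymptotically stable for $F$. Hence $\mathcal B$ is open and contains $\mathcal M$.

Along a nonzero orbit in $W^c$, (11) gives

$$\frac1{\|u_{t+1}\|^2}-\frac1{\|u_t\|^2}=2K\eta\,\frac{\langle b(\Xi_t),\Psi b(\Xi_t)\rangle}{\|\Xi_tp\|^4}+o(1).\tag{17}$$

By (6) and (10), the right side is $\asymp K$. Summing gives $\|u_t\|^2\asymp1/(Kt)$. Likewise, (12) gives $J(x_t)\asymp\|u_t\|^4$. Thus (15) holds, and $a_t=O(1/t)$.

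By (F1), every trajectory in $\mathcal B$ is eventually within $O(\rho^t)$ of an orbit in $W^c$, in the variable $z_t$. If that orbit is zero, the trajectory comes to rest. Otherwise it inherits the estimates above, because $\|u_t\|$, $\|a_t\|$ and $J(x_t)$ are Lipschitz functions of $z_t$. In that case there are $c_1,c_2>0$ such that, for large $t$ and all $n\ge1$,

$$\|x_{t+n}-x_t\|\ge c_1n/\sqrt t-c_2n^2/t.$$

Taking $n=\lceil c_1\sqrt t/(2c_2)\rceil$ shows that $x_t$ has no limit.

For $d=2$, write $\Xi_t=\omega_t\Omega$, where $\Omega$ is the rotation by $\pi/2$. Then $b(\Xi_t)=-\omega_t^2p$, and (17) gives $\omega_t^2\sim1/(2\alpha t)$. The sign of $\omega_t$ is eventually constant, since $\omega_{t+1}=\omega_t+O(\omega_t^2)$ on $W^c$. Summing $\omega_t$ and substituting in (12) give the two asymptotic formulas, which are unaffected by errors of size $O(\rho^t)$. The inequality in (16) is the Cauchy–Schwarz inequality

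$$\langle p,\Psi p\rangle^2\le\langle p,H_*p\rangle\langle\Psi p,H_*^\dagger\Psi p\rangle.\qquad\square$$

Along a spinning trajectory, reaching and maintaining $J\le\delta$ costs $\Theta\big((c_c+c_e/K)\,\delta^{-1/2}\big)$ as $\delta\to0$. Gradient descent started near the target needs only $O(c_e\log(1/\delta))$. It is therefore cheaper at high accuracy, however expensive execution may be.

Note also that $\alpha\to1$ as $K\eta\to0$. For small steps, a spinning planar formation eventually turns through about $\sqrt{2t}$ radians in $t$ executions, whatever its graph, shape or potential.

As an example, take the regular hexagon of side one, with the complete graph, the quartic potential and $\eta=0.01$. Here $\|p\|^2=6$, $H_*p=36p$ and $\lambda_{\max}(H_*)\le48$. By (16), every spinning trajectory satisfies $J(x_t)\sim625/(3n_c^2)$, for every $K$.

## V. Which Formations Come to Rest

The algorithm starts with zero angular momentum, so it remains to show that a spin is actually created. Call the target *balanced* if all of the following hold:

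- $d=2$ and the graph is complete;
- all the norms $\|p_i\|$ are equal;
- $w_{ij}d_{ij}^2$ is the same on all edges.

The first lemma shows that, for any other target, rotation couples two deformation modes of different stiffness.

**Lemma V.1.** *If the target is not balanced, there are a skew-symmetric $Y$ and eigenvectors $f,f'\in\mathcal S$ of $H_*$, with distinct eigenvalues, such that $\langle Yf,f'\rangle\ne0$.*

*Proof.* Suppose not, and fix a skew-symmetric $Y$. Expanding in eigenvectors shows that the bilinear form of the symmetric matrix $H_*Y-YH_*$ vanishes on $\mathcal S$. This matrix annihilates translations. Its form therefore vanishes on the whole orthogonal complement $\mathcal T^\perp\subset\mathbb R^{Nd}$, so it maps $\mathcal T^\perp$ into $\mathcal T$.

The displacement that moves only agent $j$, by $p_j$, lies in $\mathcal T^\perp$. By (2), there is thus a skew-symmetric $Z_j$, depending on $Y$, with

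$$Z_jp_i=w_{ij}\big(Yn_{ij}n_{ij}^\top-n_{ij}n_{ij}^\top Y\big)p_j\qquad(i\ne j),\tag{18}$$

where $n_{ij}=p_i-p_j$.

*Case $d=2$.* Take $Y=\Omega$ and write $Z_j=\zeta_j\Omega$. The matrix in parentheses is $\|n_{ij}\|^2$ times a reflection, so

$$|\zeta_j|\,\|p_i\|=w_{ij}\|n_{ij}\|^2\|p_j\|\qquad(i\ne j).\tag{19}$$

If $p_j\ne0$, then (19) gives $\zeta_j\ne0$ and $p_i\ne0$ for every neighbor $i$ of $j$. By connectivity, all $p_i$ and all $\zeta_j$ are nonzero. Then (19) forces the graph to be complete.

Pairing (18) with $p_i$ gives

$$\langle p_i,\Omega p_j\rangle\big(\|p_i\|^2-\|p_j\|^2\big)=0.$$

Hence linearly independent positions have equal norms. Two dependent positions are both independent of some third one, so all norms are equal. Now (19) gives $w_{ij}d_{ij}^2=|\zeta_j|=|\zeta_i|$ for all pairs. The target is balanced, a contradiction.

*Case $d\ge3$.* Choose $j$ with $p_j\ne0$. Some neighbor $i$ of $j$ has $p_i\notin\mathbb Rp_j$. Otherwise, moving $j$ alone perpendicularly to $p_j$ would lie in $\ker H_*$. By rigidity, this would be a nonzero infinitesimal rigid motion vanishing at the other $N-1$ points. That is impossible, because their affine span has dimension at least $d-1$.

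Choose $k$ so that $p_i,p_j,p_k$ are linearly independent. There is then a skew-symmetric $Y$ with

$$\langle p_i,Yp_j\rangle=\langle p_i,Yp_k\rangle=1,\qquad\langle p_k,Yp_j\rangle=0.$$

Equation (18) gives

$$\langle p_i,Z_jp_k\rangle=0,\qquad\langle p_k,Z_jp_i\rangle=-w_{ij}\langle p_i-p_j,\,p_j+p_k\rangle.$$

Since $Z_j$ is skew-symmetric, $\langle p_i-p_j,p_j+p_k\rangle=0$. Repeating the argument with $i$ and $j$ exchanged gives $\langle p_i-p_j,p_i+p_k\rangle=0$. Subtracting yields $d_{ij}=0$, a contradiction. □

The second lemma evaluates the interaction of two modes of (9).

**Lemma V.2.** *Let $\mu,\mu'\in(0,1)$. Let $r_{-1}=r_0=1$ and $r_{t+1}=\mu(2r_t-r_{t-1})$, and define $r'_t$ in the same way from $\mu'$. Put $\Delta r_t=r_t-r_{t-1}$ and*

$$A=\sum_{t\ge0}r_tr'_t,\qquad B=\sum_{t\ge0}\Delta r_t\,\Delta r'_t.$$

*Then $B\ne0$ and*

$$\frac AB=\frac1{1-\mu}+\frac1{1-\mu'}-\frac{1+\mu\mu'}{1-\mu\mu'}.\tag{20}$$

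*Proof.* Both sequences decay exponentially. All sums below are over $t\ge0$. Put $C=\sum r_t\Delta r'_t$ and $C'=\sum r'_t\Delta r_t$. Expanding $\sum r_{t-1}r'_{t-1}=A+1$ gives $C+C'=B-1$. Substituting $r_{t+1}=\mu(r_t+\Delta r_t)$ and its analogue in $\sum r_{t+1}r'_{t+1}=A-1$ then gives

$$(1-\mu\mu')(A-1)=2\mu\mu'B.\tag{21}$$

Since $\Delta r'_0=0$, we have $C=\sum r_{t+1}(r'_{t+1}-r'_t)=A-1-\mu(A+C')$. Together with the symmetric identity, this reads

$$C+\mu C'=(1-\mu)A-1,\qquad C'+\mu'C=(1-\mu')A-1.$$

Multiply these by $1-\mu'$ and $1-\mu$ respectively, add them, and use $C+C'=B-1$. The result is

$$(1-\mu\mu')B=(1-\mu)(1-\mu')(2A-1).\tag{22}$$

If $B=0$, then (21) and (22) give both $A=1$ and $A=\frac12$. So $B\ne0$, and writing $A=(2A-1)-(A-1)$ gives (20). □

Let $\mathcal B_0$ be the connected component of $\mathcal B$ that contains $\mathcal M$. It is an open neighborhood of $\mathcal M$.

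**Theorem V.3.** *Suppose that the target is full-dimensional, infinitesimally rigid and not balanced, and fix $K\ge1$. For every $\eta\in(0,1/\lambda_{\max}(H_*))$, with at most one exception, the initial states that spin form an open, dense subset of $\mathcal B_0$ of full Lebesgue measure. The step size is not exceptional if $K\le2$, or if $K\eta\lambda_{\max}(H_*)\le2/5$.*

*Proof.* Each point of $\mathcal B_0$ has a ball around it and a time $T$ after which all trajectories from that ball stay in the neighborhood of (F2). On this ball, a trajectory comes to rest exactly when $z_T\in W^s$, which is an analytic equation in $x_0$. Its solution set is either the whole ball or a relatively closed null set. Since $\mathcal B_0$ is connected, either the conclusion of the theorem holds or every state in $\mathcal B_0$ comes to rest. Assume the latter.

Take $Y,f,f'$ from Lemma V.1, with eigenvalues $h\ne h'$. This choice does not depend on $\eta$. Put $\mu=(1-\eta h)^K$ and $\mu'=(1-\eta h')^K$, and start from $x_0=p+\delta(f+f')$ with small $\delta>0$. We have $\ell_0=0$ and $\ell_t\to0$, so (8) gives

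$$\sum_{t\ge0}\big\langle Yg_t,\ v_t+\chi(H_t)a_t\big\rangle=0.\tag{23}$$

By (F2), the terms of this series are $O(\delta^2\rho^{2t})$, uniformly in $t$ and $\delta$. We may therefore divide by $\delta^2$ and let $\delta\to0$ term by term.

For fixed $t$, we have $x_t=p+\delta(r_tf+r'_tf')+O(\delta^2)$. Write $\Delta^2r_t=r_{t+1}-2r_t+r_{t-1}$. The linearization of (5) gives

$$g_t=\delta\,(hr_tf+h'r'_tf')+O(\delta^2),$$

$$v_t+\chi(H_t)a_t=-\delta\Big(r_t+\frac{\psi_0}{h}\Delta^2r_t\Big)f-\delta\Big(r'_t+\frac{\psi_0}{h'}\Delta^2r'_t\Big)f'+O(\delta^2).$$

Summation by parts gives $\sum r_t\Delta^2r'_t=\sum r'_t\Delta^2r_t=-B$. The limit of (23) is thus

$$\langle Yf,f'\rangle\,(h-h')\Big[\psi_0\Big(\frac1h+\frac1{h'}\Big)B-A\Big]=0.$$

By Lemma V.2, this says that $\Gamma(\eta)=0$, where

$$\Gamma(\eta)=\frac{1+\mu\mu'}{1-\mu\mu'}-m(1-\eta h)-m(1-\eta h')$$

and

$$m(q)=\frac1{1-q^K}-\frac1{K(1-q)}=\frac1K\sum_{k=1}^{K-1}\frac{1+q+\dots+q^{k-1}}{1+q+\dots+q^{K-1}}.$$

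Each fraction in the last sum is decreasing in $q\in(0,1)$. The first term of $\Gamma$ is strictly decreasing in $\eta$. Hence $\Gamma$ is strictly decreasing and has at most one zero.

Finally, $0\le m\le(K-1)/K$ and the first term of $\Gamma$ exceeds $1$, so $\Gamma>0$ when $K\le2$. If $K\eta\lambda_{\max}(H_*)\le2/5$, then $\mu\mu'\ge9/25$ by Bernoulli's inequality. The first term then exceeds $2$, and again $\Gamma>0$. □

For the quartic potential, the excluded family reduces to one formation, which is a true exception.

**Corollary V.4.** *For the quartic potential, the conclusion of Theorem V.3 holds for every full-dimensional, infinitesimally rigid target other than the planar equilateral triangle. For that triangle, under the standing assumptions, every trajectory starting in $\mathcal B$ comes to rest.*

*Proof.* Since $w_{ij}=2$ on every edge, all pairwise distances in a balanced target are equal. A spanning planar configuration with this property is an equilateral triangle.

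For the triangle, identify $\mathbb R^2$ with $\mathbb C$ and let $\zeta=e^{2\pi i/3}$. Write the position of agent $k$ as $\sigma_+\zeta^k+\sigma_-\zeta^{-k}$. Up to a constant factor, $(\sigma_+,\sigma_-)$ are isometric coordinates on $X$. After relabeling the agents if necessary, $\mathcal M=\{|\sigma_+|=L,\ \sigma_-=0\}$, where $L$ is the circumradius.

The three squared side lengths are $3\big(|\sigma_+|^2+|\sigma_-|^2-2\operatorname{Re}(\sigma_+\bar\sigma_-\zeta^{2k})\big)$. Hence

$$J=\tfrac{27}4\Big[\big(|\sigma_+|^2+|\sigma_-|^2-L^2\big)^2+2|\sigma_+|^2|\sigma_-|^2\Big].$$

This function is invariant under reflecting either coordinate in any line through the origin. The iteration (3) commutes with every orthogonal symmetry of $J$, so each of $\sigma_+$ and $\sigma_-$ stays on a fixed real line. The resulting plane meets $\mathcal M$ in two points. A trajectory in $\mathcal B$ therefore has a limit, and by Theorem IV.2 it comes to rest. □

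## VI. The Trade-Off With a Forgetting Factor

The rotation can be removed without extra communication. After each execution, every agent replaces $y_i$ by $\beta y_i$, where $0\le\beta<1$. Shrinking a warm start is a known heuristic in Hessian-free optimization [7], and the tuning below is Nesterov's constant momentum [9]. We examine its effect on the choice of $K$.

Let $\lambda$ be the largest eigenvalue of $I-\eta H_*$ on $\mathcal S$, and put $q_K=\sqrt{1-\lambda^K}$.

**Theorem VI.1.** *Under the standing assumptions, for each $\beta\in[0,1)$, every trajectory starting sufficiently near $\mathcal M$ comes to rest. The spectral radius of the linearized reduced map is minimized by $\beta=(1-q_K)/(1+q_K)$. The resulting rate per unit cost is*

$$\gamma(K)=(1-q_K)^{1/(Kc_c+c_e)}.$$

*Its infimum is attained at a finite $K$ if and only if $\lambda^{c_e/c_c}>1/2$. If $c_e/c_c$ is a fixed positive integer and $\lambda$ is sufficiently close to $1$, the optimal value is $K=c_e/c_c$.*

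*Proof.* The linearization (9) becomes

$$\Xi_{t+1}=\beta\Xi_t,\qquad e_{t+1}=M\big((1+\beta)e_t-\beta e_{t-1}\big).$$

Its eigenvalues are $\beta$ and the roots of $\nu^2-\mu(1+\beta)\nu+\mu\beta$, for the eigenvalues $\mu\in(0,\lambda^K]$ of $M$ on $\mathcal S$. This polynomial is positive at $\pm1$ and has constant term in $[0,1)$, so its roots lie in the open unit disk. The first claim follows.

For $\mu=\lambda^K$, the roots satisfy $(1-\nu_1)(1-\nu_2)=q_K^2$, so one of them has modulus at least $1-q_K$. For the stated $\beta$, we have $4\beta/(1+\beta)^2=\lambda^K$. Every discriminant is then nonpositive, and the roots have modulus $\sqrt{\mu\beta}\le1-q_K$. Also $\beta\le1-q_K$. This proves the formula for $\gamma$.

Put $\tau=\log(1/\lambda)$ and $r=c_e/c_c$. Since $1-q_K=\lambda^K/(1+q_K)$,

$$-c_c\log\gamma(K)=\tau+\frac{\log(1+q_K)-\tau r}{K+r}.\tag{24}$$

The fraction tends to zero as $K\to\infty$. It is positive for large $K$ if $\tau r<\log2$, and negative for all $K$ otherwise. This gives the criterion.

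Since $q_K\le\sqrt{K\tau}$, the right side of (24) divided by $\sqrt\tau$ is at most $\sqrt\tau+\sqrt K/(K+r)$ for all $K$. For each fixed $K$, it tends to $\sqrt K/(K+r)$ as $\tau\to0$. This limit has its unique maximum at $K=r$ and vanishes at infinity, which proves the last claim. □

In the last regime, the best member of this family spends equally on communication and execution. Its exponent $-\log\gamma$ is of order $\sqrt\tau$, while gradient descent and the limit $K\to\infty$ both have exponents of order $\tau$. This comparison concerns the inner iteration (3), and a different inner solver could change it.

## VII. Conclusion

We have studied the long-run behavior of the warm-started truncated Newton's method near a full-dimensional, infinitesimally rigid formation. Outside the balanced targets and at most one step size for each $K$, almost every nearby initial state produces a rotation that never stops. The objective then decays as the inverse square of the number of communication updates. A forgetting factor removes the rotation and can make a mixed strategy optimal.

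Three questions remain open: the behavior at the exceptional step size, the behavior of balanced targets for potentials other than the quartic one, and whether a spinning formation in three dimensions selects a preferred axis.

## References

[1] F. Alvarez, H. Attouch, J. Bolte, and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *Journal de Mathématiques Pures et Appliquées*, 81(8):747–779, 2002.

[2] X. Cabré, E. Fontich, and R. de la Llave. The parameterization method for invariant manifolds I: Manifolds associated to non-resonant subspaces. *Indiana University Mathematics Journal*, 52(2):283–328, 2003.

[3] J. Carr. *Applications of Centre Manifold Theory*. Springer, 1981.

[4] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer, 1977.

[5] L. Krick, M. E. Broucke, and B. A. Francis. Stabilisation of infinitesimally rigid formations of multi-robot networks. *International Journal of Control*, 82(3):423–439, 2009.

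[6] A. Li and M. Egerstedt. On the trade-off between communication and execution overhead for control of multi-agent systems. In *American Control Conference*, 2019.

[7] J. Martens and I. Sutskever. Training deep and recurrent networks with Hessian-free optimization. In *Neural Networks: Tricks of the Trade*, 2nd edition. Springer, 2012.

[8] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson. Undirected rigid formations are problematic. *IEEE Transactions on Automatic Control*, 61(10), 2016.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] Q. Rebjock and N. Boumal. Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404.

[11] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.

[12] Z. Sun, S. Mou, B. D. O. Anderson, and A. S. Morse. Rigid motions of 3-D undirected formations with mismatch between desired distances. *IEEE Transactions on Automatic Control*, 2017.

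[13] R. Suttner and Z. Sun. Exponential and practical exponential stability of second-order formation control systems. arXiv:1909.04996, 2019.

[14] Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924, 2026.
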